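\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,latexsym}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{cor}[theor]{Corollary}
\newtheorem{lem}[theor]{Lemma}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bG{\mathbb{G}}
\def\one{\mathbf{1}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\hL{\widehat\Lambda}
\def\hQ{\widehat Q}
\def\hm{\widehat m}
\def\tO{\widetilde O}
\def\op{o_{\mathbb P}}
\def\Op{O_{\mathbb P}}
\def\ve{\varepsilon}

\begin{document}

\title{Efficient modified Cox regression,\\ from right-censored to current status data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Cox regression when an event that precedes the examination time can be dated only with probability $p$. Bordes, Pardo, Paroissin and Patilea obtained an i.i.d.\ representation for an explicit estimator when $p$ is fixed in $(0,1)$. We show that the untruncated maximum likelihood estimator has such a representation with the efficient influence function, under no smoothness or tail condition on the examination time. For regular examination schemes, efficiency for the regression parameter and the chi-squared limit of the likelihood ratio hold uniformly over $p\in[0,1]$. We also find the limit laws of the cumulative hazard estimator as $p$ tends to zero. The limit is an Ornstein--Uhlenbeck process with optimal variance when $n^{2/3}p\to\infty$, and Chernoff's law when $n^{2/3}p\to0$. In between, it is the unique solution of a system driven by a Brownian motion and a Poisson process.
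\end{abstract}

\section{Introduction}

A medical examination usually reveals whether a disease has started, but the date of onset can be recovered for only some of the patients. The record of an individual with lifetime $T\in[0,\infty]$ then consists of covariates $Z\in\bR^q$, a time $X$ and a label $A$. The values $A=0,1,2$ mean $T=X$, $T>X$ and $T\le X$, respectively. Patilea \& Rolin (2006) modeled such records by letting each past event be dated with probability $p$. Their model joins right censoring ($p=1$) to current status data ($p=0$).

Bordes \emph{et al.} (2020) added a proportional hazards assumption, with coefficient $\beta$ and baseline cumulative hazard $\Lambda$. They plug an explicit inversion formula for $\Lambda$ into a likelihood truncated at a threshold $\tau$. Their main theorem is an i.i.d.\ representation for the resulting estimator of $(p,\beta,\Lambda)$ on $[0,\tau]$, for fixed $p\in(0,1)$. This estimator is in general not efficient (see section \ref{sec:as}), and the inversion formula degenerates as $p\to0$. Musta \& Patilea (2026) use the same inversion for sequential nonparametric inference, again with $p>0$.

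Efficient estimators are known for related designs in two separate situations. When the exact lifetimes make up a fixed positive share of the sample, Kim (2003) and Kim \emph{et al.} (2010) treat the Cox model with partly interval-censored and doubly censored data, under regularity conditions on the censoring times. Li \& Li (2025) efficiently combine a right-censored and a current status sample of proportional sizes, with examination times kept away from both tails of the lifetime. When there are no exact lifetimes, Huang (1996) proved that maximum likelihood is efficient for $\beta$, although $\Lambda$ is estimated at the rate $n^{1/3}$. See Murphy \& van der Vaart (2000) for the likelihood ratio, and Groeneboom \& Wellner (1992) for the Chernoff limit without covariates. None of these results covers the passage from one situation to the other.

The purpose of this paper is to treat all values of $p$ with one estimator that has no tuning parameter. We prove three results.
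\begin{enumerate}
\item For $p$ bounded away from zero, the representation of Bordes \emph{et al.} holds for the maximum likelihood estimator, with the efficient influence function. The examination time may have atoms, unbounded support, and mass arbitrarily close to the origin.
\item For regular examination schemes, the estimator of $\beta$ is asymptotically normal and efficient uniformly over $p\in[0,1]$.
\item For the same schemes, we determine the limit law of the estimator of $\Lambda$ at a point in all the regimes $p=p_n\to0$. A one-parameter family of laws, which appears to be new, connects Chernoff's law to the normal law.
\end{enumerate}
A transition between these two laws also occurs for current status data on a grid (Tang \emph{et al.}, 2012), with a different mechanism and different intermediate laws.

Our proofs control the Lagrange multiplier of the likelihood problem by a maximum principle. The resulting bounds play the roles that the lemma of Marshall (1970) and the theorem of Kiefer \& Wolfowitz (1976) play in isotonic estimation. The strategy of identifying a local limit through tightness and a uniquely solvable limiting characterization follows Groeneboom \emph{et al.} (2008).

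Section \ref{sec:model} describes the model and its scores, and section \ref{sec:est} the estimator. The results are stated in section \ref{sec:as} and proved in the Appendix.

\section{Censored and current status lifetimes}\label{sec:model}

\subsection{The latent model}

Let $C\in[0,\infty)$ be the examination time and $\Delta$ a Bernoulli variable with parameter $p\in[0,1]$. We observe $Z$ and
$$
(X,A)=\begin{cases}(T,0)&\text{if } T\le C,\ \Delta=1,\\ (C,1)&\text{if } C<T,\\ (C,2)&\text{if } T\le C,\ \Delta=0.\end{cases}
$$
The lifetime satisfies $\bP(T>t\mid Z)=\exp\{-r\Lambda_0(t)\}$, where $r=\exp(\beta_0^\top Z)$ and $\Lambda_0:[0,\infty)\to[0,\infty]$ is continuous and nondecreasing, with $\Lambda_0(0)=0$.

\begin{itemize}
\item[\textbf{A1:}] $T$ and $C$ are independent given $Z$, and $\Delta$ is independent of $(T,C,Z)$.
\item[\textbf{A2:}] $\|Z\|\le c_0$ a.s., $\bP(T\le C)>0$, and $\mathrm{Var}(Z\mid T\le C)$ is positive definite.
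\end{itemize}
Bordes \emph{et al.} state the variance condition without conditioning. The conditional form is necessary for identification: if $u^\top Z=s$ on $\{T\le C\}$, then $(\beta_0+u,e^{-s}\Lambda_0)$ gives the same observed law. Their left-censoring model reduces to the present one by the map $t\mapsto1/t$ and an exchange of the labels 1 and 2.

Let $P$ be the law of $(X,A,Z)$, $\delta_j=\one(A=j)$ and $\psi(y)=1/(e^y-1)$. We use the conventions $\psi(\infty)=0$ and $0\cdot\infty=0$. Define
$$
m_\beta(y)=e^{\beta^\top Z}\{\delta_2\psi(e^{\beta^\top Z}y)-\delta_0-\delta_1\},\quad
m_0=m_{\beta_0}(\Lambda_0(X)),\quad \omega=-m_{\beta_0}'(\Lambda_0(X))\ge0 .
$$
Conditioning on $(C,Z)$ shows that
\begin{equation}\label{mean}
P[m_0\,\phi(X,Z)]=-p\,\bE[r\,\phi(T\wedge C,Z)]
\end{equation}
for integrable $\phi$ vanishing where $\Lambda_0=0$. Put
$$
H_0(t)=\bP(X\le t,A=0),\qquad Q_0(t)=p\,\bE[r\one(T\wedge C\ge t)].
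$$
Then $dH_0=Q_0\,d\Lambda_0$, and $Q_0(t)=-P[m_0\one(X\ge t)]$ whenever $\Lambda_0(t)>0$.

\subsection{Scores and information}

First let $p>0$. Let $\cH$ be the space of functions $g=\int_0^\cdot\dot g\,d\Lambda_0$ on $\{Q_0>0\}$ with $\dot g\in L_2(H_0)$. It does not depend on $p$. For $u\in\bR^q$ and $g\in\cH$, set
$$
\Gamma(t)=u^\top Z\Lambda_0(t)+g(t),\qquad B(u,g)=\delta_0\{u^\top Z+\dot g(X)\}+m_0\Gamma(X).
$$
For bounded $\dot g$, this is the score of the path $s\mapsto(\beta_0+su,\Lambda_0+sg)$. On $\{\Delta=1\}$ it is the integral of $u^\top Z+\dot g$ against the usual martingale of right-censored data. On $\{\Delta=0\}$ it is the conditional mean of that integral given $(C,Z,\one(T\le C))$. Hence $B(u,g)$ is centered given $(C,Z,\Delta)$, and
\begin{equation}\label{info}
PB(u,g)^2=p\,\mathcal R(u,g)+(1-p)\,\mathcal C(u,g),\qquad \mathcal C\le\mathcal R,
\end{equation}
where, with $w=r^2\psi(r\Lambda_0(C))$,
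$$
\mathcal R(u,g)=\bE\int_0^{T\wedge C}(u^\top Z+\dot g)^2\,r\,d\Lambda_0,\qquad \mathcal C(u,g)=\bE[w\,\Gamma(C)^2].
$$
Note that $(1-p)\mathcal C(u,g)=P[\omega\Gamma(X)^2]$.

Let $\langle\cdot,\cdot\rangle$ be the bilinear form associated with \eqref{info}, and identify $g$ with $(0,g)$. By \eqref{info}, $\cH$ is a Hilbert space whose norm is equivalent to $\|\dot g\|_{L_2(H_0)}$. The Riesz theorem gives $g_p\in\cH^q$ and, for each $t$ with $Q_0(t)>0$, an element $G_t\in\cH$ such that
\begin{equation}\label{riesz}
\langle u^\top g_p,\phi\rangle=\langle(u,0),\phi\rangle,\qquad \langle G_t,\phi\rangle=\phi(t),\qquad u\in\bR^q,\ \phi\in\cH .
\end{equation}
The efficient score $\ell_p^*$ and the information $\cI_p$ for $\beta$ are given by
$$
u^\top\ell_p^*=B(u,-u^\top g_p),\qquad \cI_p=P\ell_p^*\ell_p^{*\top}.
$$
We have $\cI_p\ge p\,\cI_1$, and $\cI_1$ is positive definite. Indeed, $\mathcal R(u,g)=0$ forces $u^\top Z$ to be constant on $\{T\wedge C\ge t\}$ for $\Lambda_0$-almost every $t$. These events are nested and cover $\{T\le C\}$ a.s., so $u=0$ by \textbf{A2}.

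For $p=0$ we use the expressions of Huang (1996):
\begin{gather*}
g_0(t)=\Lambda_0(t)\frac{\bE[Zw\mid C=t]}{\bE[w\mid C=t]},\qquad \cI_0=\bE\,\ell_0^*\ell_0^{*\top},\\
\ell_0^*=r\{\one(T\le C)\psi(r\Lambda_0(C))-\one(T>C)\}\{Z\Lambda_0(C)-g_0(C)\}.
\end{gather*}

\section{Semiparametric likelihood estimation}\label{sec:est}

Let $\bP_n$ be the empirical law of $n$ independent copies of $(X,A,Z)$, and let $N_n(t)=\bP_n[\delta_0\one(X\le t)]$. The factor of the likelihood that involves $p$ is maximized by $\widehat p=\bP_n\delta_0/\bP_n(\delta_0+\delta_2)$. For the other parameters we maximize
\begin{multline*}
\ell_n(\beta,\Lambda)=\bP_n\Big[\delta_0\big(\beta^\top Z+\log\Lambda\{X\}\big)-(\delta_0+\delta_1)e^{\beta^\top Z}\Lambda(X)\\
+\delta_2\log\big\{1-\exp\big(-e^{\beta^\top Z}\Lambda(X)\big)\big\}\Big].
\end{multline*}
Here $\beta$ ranges over $\bR^q$, and $\Lambda$ over the nondecreasing right-continuous step functions that start from zero and jump only at observed times. The jump at $t$ is $\Lambda\{t\}$. Let $t_*$ be the largest $X_i$ with $A_i\ne2$. At observed times beyond $t_*$ the optimal value of $\Lambda$ is $\infty$, and we fix it so.

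\begin{lem}\label{kkt}
For each $\beta$, the function $\ell_n(\beta,\cdot)$ has a unique maximizer $\hL_\beta$. It jumps only at times $X_i$ with $A_i\ne1$. With $\hm=m_\beta(\hL_\beta(X))$ and $\hQ(t)=-\bP_n[\hm\one(X\ge t)]$,
\begin{equation}\label{KKT}
\hQ\ge0,\qquad \hQ\,d\hL_\beta=dN_n\quad\text{on }[0,t_*].
\end{equation}
The profile $\beta\mapsto\ell_n(\beta,\hL_\beta)$ is concave and differentiable, with gradient
$$
S_n(\beta)=\bP_n[Z\{\delta_0+\hm\hL_\beta(X)\}].
$$
\end{lem}

We let $\widehat\beta$ be any maximizer of the profile and put $\hL=\hL_{\widehat\beta}$. This estimator is not explicit, but it solves a concave program. It involves no threshold and no bound on $\beta$ or $\Lambda$.

\section{Asymptotic results}\label{sec:as}

The law of $(T,C,Z)$ is fixed, while $p=p_n$ may depend on $n$. Let $\bG_n=\sqrt n(\bP_n-P)$. The next condition is equivalent, for $p>0$, to Assumption A3 of Bordes \emph{et al.} In Theorem \ref{th1} it only specifies the interval on which $\Lambda_0$ is estimated.

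\begin{itemize}
\item[\textbf{A3:}] The number $\tau>0$ satisfies $\bP(T\wedge C\ge\tau)>0$.
\end{itemize}

\begin{theor}[Efficient i.i.d.\ representation]\label{th1}
Assume \textbf{A1}--\textbf{A3} and $\liminf p_n>0$. Then $\widehat\beta$ exists with probability tending to one and, uniformly in $t\in[0,\tau]$,
$$
\sqrt n\begin{pmatrix}\widehat p-p\\ \widehat\beta-\beta_0\\ \hL(t)-\Lambda_0(t)\end{pmatrix}=\bG_n\tilde\ell_t+\op(1),\qquad
\tilde\ell_t=\begin{pmatrix}\{\delta_0-p(\delta_0+\delta_2)\}/\bP(T\le C)\\ \cI_p^{-1}\ell_p^*\\ B(0,G_t)-g_p(t)^\top\cI_p^{-1}\ell_p^*\end{pmatrix}.
$$
The function $\tilde\ell_t$ is the efficient influence function in the model where $p$, $\beta$, $\Lambda$ and the law of $(C,Z)$ are unknown. (At $p=1$ its first component is zero.)
\end{theor}

\begin{cor}[CLT]\label{clt}
Assume \textbf{A1}--\textbf{A3} and fix $p\in(0,1]$. The vector in Theorem \ref{th1} converges weakly in $\bR^{q+1}\times\ell^\infty([0,\tau])$ to a tight centered Gaussian process with covariance $P\tilde\ell_s\tilde\ell_t^\top$.
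\end{cor}

By the delta method, $\exp\{-e^{\widehat\beta^\top z}\hL(\cdot)\}$ is then efficient for the conditional survivor function on $[0,\tau]$. This includes the cure rate when $\Lambda_0$ is constant after $\tau$.

The gain over the explicit estimator is strict if $p<1$ and the support of $\Lambda_0(C)$ has infinitely many points in $(0,\Lambda_0(\tau))$. Indeed, observations with $A=2$ enter the explicit estimator of $\Lambda_0(t)$ only through the estimates of $p$ and $\beta$. So, as $t$ varies, its influence functions restricted to $\{A=2\}$ span a space of finite dimension. On the other hand, the closed span of $\{G_t:t\le\tau\}$ is the orthogonal complement of the functions vanishing on $[0,\tau]$. Every $g\in\cH$ therefore agrees on $[0,\tau]$ with an element of this span. Hence the restrictions $m_0G_t(X)$ of $B(0,G_t)$ to $\{A=2\}$ span a space of infinite dimension, and the two families of influence functions differ.

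To reach $p=0$ we assume a regular examination scheme.

\begin{itemize}
\item[\textbf{A4:}] \textbf{a}) $C\in[\sigma,\tau]$ a.s., where $0<\sigma<\tau$. On $[\sigma,\tau)$, the law of $C$ given $Z=z$ has a density $f(\cdot|z)$ whose supremum and total variation are bounded uniformly in $z$, and $\inf_t\bE f(t|Z)>0$.

\textbf{b}) $\Lambda_0(\sigma)>0$, and $\Lambda_0$ has a continuous positive derivative $\lambda_0$ on $[\sigma,\tau]$.

\textbf{c}) For $u\neq0$, the variable $u^\top Z$ is not a.s.\ a function of $C$.
\end{itemize}
Under \textbf{A4}, condition \textbf{A3} says that $\bP(C=\tau)>0$: some individuals are examined at the end of the study. Condition \textbf{c}) says that $\cI_0$ is invertible. By \eqref{info}, $\cI_p\ge p\,\cI_1+(1-p)\cI_0$, so $\cI_p^{-1}$ is bounded on $[0,1]$.

\begin{theor}[Efficiency uniformly in $p$]\label{th2}
Assume \textbf{A1}--\textbf{A4}. For every sequence $p=p_n$ in $[0,1]$, $\widehat\beta$ exists with probability tending to one and
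$$
\sqrt n(\widehat\beta-\beta_0)=\cI_p^{-1}\bG_n\ell_p^*+\op(1).
$$
Moreover, uniformly over $p\in[0,1]$,
$$
\sqrt n\,\cI_p^{1/2}(\widehat\beta-\beta_0)\leadsto N(0,\mathrm{Id}_q),\qquad
2n\{\ell_n(\widehat\beta,\hL)-\ell_n(\beta_0,\hL_{\beta_0})\}\leadsto\chi^2_q .
$$
\end{theor}

The likelihood ratio thus gives confidence regions for $\beta_0$ that need no variance estimate and are valid however few events are dated.

We now turn to $\hL$. Fix $t_0\in(\sigma,\tau)$ such that $f(\cdot|Z)$ is a.s.\ continuous at $t_0$, and put
\begin{gather*}
\lambda=\lambda_0(t_0),\qquad a=\bE[r^2\psi(r\Lambda_0(t_0))f(t_0|Z)],\\
b=\bE[r\one(T\wedge C\ge t_0)],\qquad\kappa=(a\lambda/b)^{1/2}.
\end{gather*}
Let $W$ be a two-sided standard Brownian motion, and $\Pi$ an independent Poisson process on $\bR$ with intensity $\mu\ge0$. Consider the following system for a nondecreasing right-continuous function $L$ and a continuous function $Y\ge0$:
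\begin{equation}\label{sys}
\begin{gathered}
Y(x)=Y(0)+W(x)+\frac{x^2}2-\int_0^xL(s)\,ds,\qquad Y\,dL=d\Pi,\\
\liminf_{x\to-\infty}Y(x)<\infty,\qquad\liminf_{x\to+\infty}Y(x)<\infty .
\end{gathered}
\end{equation}

\begin{theor}[Limit laws for vanishing $p$]\label{th3}
Almost surely, \eqref{sys} has a solution, and its component $L=L_\mu$ is unique. Assume \textbf{A1}--\textbf{A4} and $p=p_n\to0$.
\begin{enumerate}
\item If $n^{2/3}p\to\infty$, then the process
$$
x\mapsto n^{1/2}p^{1/4}(\hL-\Lambda_0)(t_0+p^{1/2}x)
$$
converges weakly, for uniform convergence on compact sets, to the centered Gaussian process with covariance $\frac{\kappa}{2a}e^{-\kappa|x-x'|}$. The law $N(0,\kappa/(2a))$ is also a local asymptotic minimax lower bound, for bowl-shaped losses, for estimating $\Lambda_0(t_0)$ at this rate.
\item If $n^{2/3}p\to\rho\in[0,\infty)$, then
$$
(na/\lambda)^{1/3}\{\hL(t_0)-\Lambda_0(t_0)\}\leadsto L_\mu(0),\qquad\mu=\rho\,b\,(\lambda/a)^{1/3}.
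$$
\end{enumerate}
\end{theor}

For $\mu=0$, the system is solved by the slope of the greatest convex minorant of $W(x)+x^2/2$. So $L_0(0)$ has the law of $4^{1/3}\arg\min_x\{W(x)+x^2\}$, a multiple of Chernoff's variable. Letting $\rho$ grow slowly and comparing the two parts shows that $(4\mu)^{1/4}L_\mu(0)\leadsto N(0,1)$ as $\mu\to\infty$. We have no closed form for the law of $L_\mu(0)$ when $\mu>0$, and we make no optimality claim in part 2.

\section{Appendix}

\subsection{Notation}

The letters $c$ and $K$ denote positive constants that may change from line to line. Inequalities between random quantities are meant to hold with probability tending to one. Inside $P$ and $\bP_n$, functions of time are evaluated at $X$; in particular $\one_I=\one(X\in I)$. The increment of a function $\phi$ over an interval $I$ is $\phi(I)$, and $\|\phi\|_V$ is the sum of its supremum norm and its total variation. We write $\phi=\tO(\phi')$ on a set if the supremum of $|\phi|/\phi'$ over that set is $\Op(\log^jn)$ for some $j$.

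We use two facts from van der Vaart \& Wellner (1996), whose constants do not depend on $P$. By their Theorem 2.14.1, for a fixed function $F$ and $j\ge2$,
\begin{equation}\label{E1}
\Big\|\sup_{I\text{ interval}}|\bG_n(F\one_I)|\Big\|_{L_j}\le K_j\big\|(\bP_nF^2)^{1/2}\big\|_{L_j}.
\end{equation}
By their Theorem 2.7.5, the class $\{\|\phi\|_V\le1\}$ has bracketing entropy at most $K/s$ at scale $s$, in $L_2$ of any probability measure. So $\{F\phi:\|\phi\|_V\le1\}$ is Donsker when $PF^2<\infty$. When $|F|\le1$, their Lemma 3.4.2 gives
\begin{equation}\label{E2}
\bE\sup\{|\bG_n(F\phi)|:\|\phi\|_V\le1,\ P(F\phi)^2\le s^2\}\le K(s^{1/2}+s^{-1}n^{-1/2}).
\end{equation}
Hence, for nonrandom $F$ and random $\phi$, we have $\bG_n(F\phi)=\op(1)$ if $\|F\|_\infty\|\phi\|_V=\Op(1)$ and $P(F\phi)^2=\op(1)$. The same holds if $\|F\|_\infty\|\phi\|_V=\tO(1)$ and $P(F\phi)^2=\Op(n^{-c})$.

From section \ref{sec:p1} on, $\beta_n=\beta_0+d$ is an arbitrary random sequence with $d=\Op(n^{-1/2})$, and $\hL$, $\hm$, $\hQ$ are computed at $\beta_n$. Put
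$$
U=\hL-\Lambda_0,\qquad v=\hQ-Q_0,\qquad M_n=N_n-H_0 .
$$
Then \eqref{KKT} gives, for every interval $I$ unbounded to the right,
\begin{gather}
\bP_n[|\hm|\one_I]\le K\bP_n[(\delta_0+\delta_1)\one_I],\label{tail}\\
Q_0\,dU=dM_n-v\,d\hL\quad\text{on }[0,t_*].\label{dU}
\end{gather}
The main task is to prove
\begin{equation}\label{score}
S_n(\beta_0+d)=\bP_n\ell_p^*-\cI_p\,d+\op(n^{-1/2}).
\end{equation}
Since $d$ is arbitrary, \eqref{score} then holds uniformly on $\{\|d\|\le Kn^{-1/2}\}$. For $K$ large, $d^\top S_n(\beta_0+d)<0$ on the boundary of this ball with probability close to one. By concavity $\widehat\beta$ exists and is $\sqrt n$-consistent. We may then take $\beta_n=\widehat\beta$, and \eqref{score} gives its representation.

\subsection{Proof of Lemma \ref{kkt}}

As a function of the jumps on $[0,t_*]$, the criterion is concave and upper semicontinuous. The observation at $t_*$ makes it tend to $-\infty$ at infinity, so a maximizer exists. If a time carries only observations with $A=1$, a jump there can be moved to the next observed time, or deleted if the time is $t_*$, with a strict gain. Strict concavity determines the jumps at times with $A=0$ and the values at times with $A=2$. The maximizer is therefore unique. The derivative with respect to the jump at $t$ is $N_n\{t\}/\hL_\beta\{t\}-\hQ(t)$, with $0/0=0$. It is nonpositive, and it is zero if the jump is positive. This is \eqref{KKT}.

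For every $\beta$, $\hL_\beta$ vanishes before the first time with $A\ne1$ and is positive from that time on. Let $x_j=\log\Lambda(t_j)$ at the observed times $t_j$ from that time to $t_*$. The constraints are linear in these variables. The functions $\log(e^x-e^{x'})$, $-e^x$ and $\log\{1-\exp(-e^x)\}$ are concave, so $\ell_n$ is jointly concave in $(\beta,(x_j))$; compare Pratt (1981). Thus the profile is concave. At each $\beta$ it is touched from below by the smooth function $\ell_n(\cdot,\hL_\beta)$, so it is differentiable with the same gradient. \qed

\subsection{Proof of Theorem \ref{th1} and Corollary \ref{clt}}\label{sec:p1}

Here $p\ge c$. Let $\vartheta=1+|\log Q_0|$, and call the intervals $\{2^{-j-1}<Q_0\le2^{-j}\}$ \emph{layers}. Since $Q_0\le Ke^{-c\Lambda_0}$, we have $\Lambda_0\le K\vartheta$ and $\Lambda_0Q_0\le K$. We also have
\begin{equation}\label{psi}
y\psi(y)\le1,\qquad y^j|\psi^{(j)}(y)|\le K(1+y)^j\psi(y),\quad j=1,2.
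\end{equation}
Thus $|m_0|\Lambda_0\le K\vartheta$ and $\omega\Lambda_0\le K\vartheta|m_0|$. The computation behind \eqref{mean} gives $P[|m_0|\one(X\ge t)]\le KQ_0(t)$. Summing over layers,
\begin{equation}\label{layer}
P[|m_0|\vartheta^j\one(Q_0(X)\le s)]\le K_j\,s(1+|\log s|)^j .
\end{equation}

We consider the directions $(u,g)=(u,-u^\top g_p)$ with $\|u\|\le1$, for which we put $\alpha=0$, and $(u,g)=(0,G_s)$ with $s\le\tau$, for which we put $\alpha=\one_{[0,s]}$. Let $k=\omega\Gamma(X)-u^\top Zm_0$. All the bounds below are uniform over these directions.

\begin{lem}\label{dir}
We have $|g|\le K\Lambda_0$ and $|k|\le K\vartheta|m_0|$. There is a version of $\dot g$ such that
\begin{equation}\label{euler}
Q_0(t)\dot g(t)+P[k\one(X\ge t)]=\alpha(t)\qquad\text{whenever }Q_0(t)>0 .
\end{equation}
On each layer, the supremum and the variation of $\dot g$ are at most $K\vartheta$.
\end{lem}

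\begin{proof}
If $g_1\in\cH$ satisfies $\langle g_1,\phi\rangle\le0$ for all $\phi\ge0$ in $\cH$, then $g_1\le0$, because $\langle g_1,g_1^+\rangle=\langle g_1^+,g_1^+\rangle$. For $\phi\ge0$ and $\|u\|\le1$,
$$
|\langle u^\top g_p,\phi\rangle|=\big|p\,\bE[u^\top Z\,r\phi(T\wedge C)]+P[u^\top Z\omega\Lambda_0\phi]\big|\le c_0\langle\Lambda_0,\phi\rangle .
$$
Hence $|u^\top g_p|\le c_0\Lambda_0$. Similarly, $\bar G=\int_0^{\cdot\wedge s}d\Lambda_0/Q_0$ satisfies $\langle\bar G,\phi\rangle\ge\phi(s)\ge0$, so $0\le G_s\le\bar G\le\Lambda_0/Q_0(\tau)$. The bound on $k$ follows.

For bounded $\dot\phi$, \eqref{mean} and Fubini's theorem give
$$
\langle(u,g),\phi\rangle=\int\dot\phi(t)\{Q_0(t)\dot g(t)+P[k\one(X\ge t)]\}\,d\Lambda_0(t).
$$
By \eqref{riesz} this equals $\int\dot\phi\,\alpha\,d\Lambda_0$. So \eqref{euler} holds $\Lambda_0$-a.e., and we use it to define $\dot g$ everywhere. The last claim follows from \eqref{euler} and \eqref{layer}.
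\end{proof}

Put $\nu=n^{-5/6}$, $\eta=\{\nu/(\Lambda_0Q_0)\}^{1/2}$, and
$$
D=\{Q_0\ge\nu\},\qquad D^\circ=D\cap\{\Lambda_0\ge\nu\},\qquad J=\{\Lambda_0\wedge Q_0\ge n^{-2/3}\}=[t^-,t^+].
$$
Let $J^-=[0,t^-)$ and $J^+=(t^+,\infty)$. Since $n\nu\to\infty$, we have $D\subset[0,t_*]$. On $D$, $\vartheta\le K\log n$. By \textbf{A2}, $\Lambda_0\vee Q_0\ge c$, so $\eta\le K$ on $D^\circ$ and $\eta\le Kn^{-1/12}$ on $J$. Also $\eta\ge c\nu^{1/2}\ge\|d\|$. The function $\eta\Lambda_0$ is nondecreasing, and $\eta Q_0$ is nonincreasing.

The set $D^\circ$ splits into $O(\log n)$ intervals, called \emph{blocks}, on each of which $\Lambda_0$ and $Q_0$ vary by a factor of at most 2. By Markov's inequality, a bound in expectation on each block gives the same bound in the $\tO$ sense on all blocks at once.

\begin{lem}\label{rate}
On $J$, $U=\tO(\eta\Lambda_0)$ and $v^2=\tO(n^{-2/3}Q_0/\Lambda_0)$.
\end{lem}

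\begin{proof}
\emph{Step 1: a reference function.} On $D$ let $\widetilde\Lambda=\nu+\int_0^\cdot dN_n/Q_0$ and $\widetilde m=m_{\beta_n}(\widetilde\Lambda(X))$. Apply \eqref{E1} to $\delta_0/Q_0$ on each block and on $\{\Lambda_0<\nu\}$. This shows that $\widetilde\Lambda-\Lambda_0-\nu$ is $\tO(n^{-1/12}\eta\Lambda_0)$ on $D^\circ$, and is $\op(\nu)$ uniformly on $\{\Lambda_0<\nu\}$. Hence $\widetilde\Lambda\ge\Lambda_0/2$ on $D$, $\sup_D|\widetilde\Lambda-\Lambda_0|=\op(1)$, and $|\widetilde\Lambda-\Lambda_0|\le K\eta\Lambda_0$ on $D^\circ$. By \eqref{psi},
$$
|\widetilde m|\le K|m_0|\ \text{ if }X\in D,\qquad \widetilde m-m_0=\tO(\eta|m_0|)\ \text{ if }X\in D^\circ .
$$
For $t\in D$ with $\Lambda_0(t)>0$, let $D_t=D\cap[t,\infty)$, $R(t)=\bP_n[(\widetilde m-\hm)\one_{D_t}]$ and $\zeta=v-R$. Using \eqref{tail} and \eqref{layer} outside $D$,
$$
\zeta(t)=-(\bP_n-P)[m_0\one_{D_t}]-\bP_n[(\widetilde m-m_0)\one_{D_t}]+\Op(\nu).
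$$
On a block, $m_0^2$ has integral at most $K\vartheta Q_0/\Lambda_0$ and $|m_0|$ has integral at most $KQ_0$. By \eqref{E1}, each block contributes $\tO(\eta Q_0)$ to the first two terms. Also $\nu=\tO(\eta Q_0)$ on $D$. So $\zeta=\tO(\eta Q_0)$ on $D^\circ$. For $t\in J^-$,
$$
|\zeta(t)-\zeta(t^-)|\le K(\bP_n+P)[|m_0|\one(0<\Lambda_0(X)<n^{-2/3})]=\op(1).
$$
Recall that $Q_0\ge c$ on $J^-$, and $\eta Q_0\ge c$ on $\{\Lambda_0<\nu\}$. Therefore $\bar\zeta(t)=\sup_{D_t}|\zeta|$ satisfies $\bar\zeta=\tO(\eta Q_0)$, and $\bar\zeta\le Q_0/4$ up to $t^+$.

\emph{Step 2: a maximum principle.} Let $\widetilde U=\hL-\widetilde\Lambda$, which equals $-\nu$ where $\Lambda_0=0$. We claim that, at each observed time $t\in D$ with $\Lambda_0(t)>0$,
\begin{equation}\label{mp}
\widetilde U(t)>0\ \Rightarrow\ v(t)\ge-2\bar\zeta(t),\qquad \widetilde U(t)<0\ \Rightarrow\ v(t)\le2\bar\zeta(t).
\end{equation}
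If the first implication fails, then $\widetilde U(t)>0$ and $R(t)<-\bar\zeta(t)$. As $m_\beta$ is nonincreasing, $R(t+)\le R(t)<0$. So there is a next observed time $t'\in D$, and $R(t')<-\bar\zeta(t')$. Then $v(t')<0$, and \eqref{KKT} gives $\hL\{t'\}\ge\widetilde\Lambda\{t'\}$, whence $\widetilde U(t')>0$. The argument can now be repeated forever, which is impossible in a finite sample. The second implication is proved by reversing the signs.

By \eqref{KKT} and \eqref{mp}, at an observed time $t\le t^+$ the function $|\widetilde U|$ increases by at most $4\bar\zeta(t)N_n\{t\}/Q_0(t)^2$. Thus
$$
|\widetilde U(t)|\le\nu+\tO(1)\int_0^t\eta\,dN_n/Q_0 .
$$
The integral has mean at most $K\nu$ over $\{\Lambda_0<\nu\}$, and at most $K\eta\Lambda_0$ over a block. This proves the bound on $U$.

It follows that $\hm-m_0=\tO(\eta|m_0|)$ when $X\in J$. Bound $v$ as we bounded $\zeta$, using \eqref{tail} and \eqref{layer} on $J^+$. This gives $v=\tO(\eta Q_0+n^{-2/3})$ on $J$, which implies the second claim.
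\end{proof}

\subsubsection{I.i.d.\ representation}

By \eqref{KKT} and Fubini's theorem,
\begin{multline}\label{exact}
u^\top S_n(\beta_n)+\int_{[0,t^+]}\dot g\,\hQ\,dU\\
=\bP_n\big[\delta_0(u^\top Z+\dot g\one_{[0,t^+]})+\hm\{u^\top Z\hL(X)+g(X\wedge t^+)\}\big].
\end{multline}
We compare the right side with $\bP_nB(u,g)$, region by region.

On $J^-$, we have $\hL+\Lambda_0+|g|\le Kn^{-2/3}$, while $\bP_n(|\hm|+|m_0|)=\Op(1)$. So $J^-$ contributes $\Op(n^{-2/3})$ to the difference, and also to the integral on the left of \eqref{exact}.

On $J^+$, \eqref{tail}, \eqref{layer} and Lemma \ref{dir} give $\bP_n[\one_{J^+}(|B(u,g)|+\delta_0+|\hm|)]=\tO(n^{-2/3})$. It remains to bound $\bP_n[\one_{J^+}|\hm|\hL]$. Since $y\psi(y)\le\{\psi(y)+\psi(\log n)\}\log n$, the observations with $\hm>0$ contribute $\tO(n^{-2/3})$. The same then holds for the others, because \eqref{KKT} gives
$$
-\bP_n[\one_{J^+}\hm\hL]=N_n(J^+)-\hL(t^+)\bP_n[\one_{J^+}\hm]=\tO(n^{-2/3}).
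$$

On $J$, Taylor's formula, \eqref{psi} and Lemma \ref{rate} give
\begin{equation}\label{taylor}
\hm(u^\top Z\hL+g)-m_0\Gamma=-kU-d^\top Z(\omega\Lambda_0-m_0)\Gamma+\mathrm{rem},
\end{equation}
with $\mathrm{rem}=\tO(\eta^2\Lambda_0|m_0|)=\tO(\nu|m_0|/Q_0)$. Summing over blocks, $\bP_n[\one_J|\mathrm{rem}|]=\tO(\nu)$. Next,
$$
kU=\{\omega\Lambda_0^2(u^\top Z+g/\Lambda_0)-u^\top Zm_0\Lambda_0\}\,U/\Lambda_0 .
$$
On $J$, the factors $\omega\Lambda_0^2$ and $m_0\Lambda_0$ are $\tO(1)$. We have $\hL\le2\Lambda_0$ there, so $\int_Jd\hL/\Lambda_0=\tO(1)$, and the norms $\|\one_Jg/\Lambda_0\|_V$ and $\|\one_JU/\Lambda_0\|_V$ are $\tO(1)$. Moreover $U/\Lambda_0=\tO(n^{-1/12})$. By \eqref{E2}, we may replace $\bP_n$ by $P$ in the two linear terms of \eqref{taylor}, with an error $\op(n^{-1/2})$. By Fubini's theorem, \eqref{mean} and \eqref{layer},
\begin{align*}
P[\one_JkU]&=\int_JP[k\one(X\ge t)]\,dU(t)+\tO(n^{-2/3}),\\
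P[\one_J\,d^\top Z(\omega\Lambda_0-m_0)\Gamma]&=\langle(u,g),(d,0)\rangle+\op(n^{-1/2}).
\end{align*}

Finally we replace $\hQ$ by $Q_0$ in \eqref{exact}. By \eqref{dU}, the error on $J$ is
$$
\int_J\dot g\,v\,dU=\int_J\frac{\dot g\,v}{Q_0}\,dM_n-\int_J\frac{\dot g\,v^2}{Q_0}\,d\hL .
$$
By Lemma \ref{rate}, the last integral and $\int_J(\dot gv/Q_0)^2dH_0$ are $\tO(n^{-2/3})$. Applying \eqref{tail} and Lemma \ref{dir} on each block gives $\|\one_J\dot gv/Q_0\|_V=\tO(1)$. So the error is $\op(n^{-1/2})$ by \eqref{E2}.

Collecting terms and using \eqref{euler},
$$
u^\top S_n(\beta_n)+\int_J\alpha\,dU=\bP_nB(u,g)-\langle(u,g),(d,0)\rangle+\op(n^{-1/2}).
$$
The directions $(u,-u^\top g_p)$ give \eqref{score}. The directions $(0,G_s)$ give, by \eqref{riesz} and uniformly in $s\le\tau$,
$$
U(s)=\bP_nB(0,G_s)-g_p(s)^\top d+\op(n^{-1/2}).
$$
Taking $\beta_n=\widehat\beta$ proves the representation of $(\widehat\beta,\hL)$. That of $\widehat p$ follows from the delta method.

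\subsubsection{Efficiency and weak convergence}

For $p<1$, the score for $p$ is $(\Delta-p)\one(T\le C)/\{p(1-p)\}$, the conditional mean of $(\Delta-p)/\{p(1-p)\}$ given the observation. The scores for the law of $(C,Z)$ are conditional means of functions of $(C,Z)$. Both kinds are orthogonal to every $B(u,g)$, which is centered given $(C,Z,\Delta)$. They are orthogonal to each other by \textbf{A1}. The first component of $\tilde\ell_t$ is the score for $p$ divided by its variance. The other two lie in the closed span of the scores $B(u,g)$ with bounded $\dot g$. By \eqref{riesz}, their inner products with $B(u,g)$ are $u$ and $g(t)$. These properties characterize the efficient influence function (van der Vaart, 1998, section 25.3).

For Corollary \ref{clt}, write
$$
B(0,G_t)=\delta_0Q_0^{-1/4}\cdot Q_0^{1/4}\dot G_t+m_0\Lambda_0^{1/2}Q_0^{-1/4}\cdot Q_0^{1/4}\Lambda_0^{-1/2}G_t .
$$
In each product, the first factor is square integrable by \eqref{layer}. The second has $\|\cdot\|_V\le K$, by Lemma \ref{dir} and summation over layers. So $\{\tilde\ell_t:t\le\tau\}$ is Donsker. \qed

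\subsection{Proof of Theorem \ref{th2}}

By Theorem \ref{th1} and a subsequence argument, it is enough to prove \eqref{score} when $p\to0$. Only exact lifetimes fall in $[0,\sigma)$, and the estimator depends on the times only through their order. After a change of time, we may therefore assume that $\Lambda_0$ is linear on $[0,\sigma]$. On $[0,\tau]$ we have $cp\le Q_0\le Kp$. Put
$$
h=p^{1/2}\vee n^{-1/3},\qquad\ve=(nh)^{-1/2},\qquad\text{so that}\quad\ve\le h,\quad h^2\le p+h\ve\le2h^2 .
$$
Since $\sqrt n\,h\to\infty$, every interval $I\subset[\sigma,\tau)$ of length $|I|\ge h$ satisfies
\begin{equation}\label{count}
c|I|\le\bP_n[\delta_2\one_I]\le\bP_n\one_I\le K|I| .
\end{equation}
Also $\bP_n[\delta_j\one(X=\tau)]\ge c$ for $j=1,2$, so $t_*=\tau$. Integrating \eqref{KKT} gives $-\bP_n[\hm\hL]=\bP_n\delta_0$. As $y\psi(y)\le1$, this yields $\bP_n[\delta_1\hL]\le K$, and hence $\hL(\tau)\le K$.

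Let $\widehat\omega=\{m_{\beta_n}(\Lambda_0(X))-\hm\}/U(X)$, extended by continuity when $U(X)=0$. Then $\widehat\omega\ge c\delta_2$, and $\widehat\omega\le K\delta_2$ if $|U(X)|\le\Lambda_0(\sigma)/2$. Define the measures
$$
w_n(I)=\bP_n[\widehat\omega\one_I],\qquad\xi(I)=\bP_n[m_{\beta_n}(\Lambda_0(X))\one_I]-P[m_0\one_I].
$$
The left-continuous function $v$ satisfies
\begin{equation}\label{dv}
dv=d\xi-U\,dw_n,\qquad v(\tau+)=0 .
\end{equation}
Write $|I|_\sigma=|I\cap[\sigma,\tau]|$. Let $\Theta(t)$ be the smallest $\Theta\ge1$ such that $|\xi\{\tau\}|\le\Theta\ve$ and, for all intervals $I\subset[0,\tau]$ whose closure contains $t$,
\begin{equation}\label{noise}
|M_n(I)|\le\Theta h^2\ve(1+|I|/h),\qquad|\xi(I\setminus\{\tau\})|\le\Theta h\ve(1+|I|_\sigma/h).
\end{equation}

\begin{lem}\label{theta}
The variables $\sup_{|t-s|\le h}\Theta(t)$ are $\Op(1)$ uniformly in the nonrandom point $s$. Moreover $\sup_t\Theta(t)=\Op(h^{-1/8})$.
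\end{lem}

\begin{proof}
First let $d=0$. Consider the suprema of $|M_n(I)|/(h^2\ve)$ and $|\xi(I\setminus\{\tau\})|/(h\ve)$ over the subintervals $I$ of a fixed interval of length $2^jh$, $j\ge0$. By \eqref{E1}, $p\le h^2$ and $nh^3\ge1$, their $L_8$ norms are at most $K2^{j/2}$. The supremum of $|\xi(I)|/(h\ve)$ over $I\subset[0,\sigma)$ has bounded $L_8$ norm, because $\bP(X<\sigma)\le p$. So has $\xi\{\tau\}/\ve$. Apply these bounds to windows centered at $s$ and at $s\vee\sigma$, and sum with weights $2^{-j}$. This gives $\|\sup_{|t-s|\le h}\Theta(t)\|_{L_8}\le K$. A union bound over $O(1/h)$ points $s$ gives the second claim.

A general $d$ changes $\xi(I)$ by at most $K\|d\|\bP_n\one_I$. Since $\bP_n\one_{I\setminus\{\tau\}}\le K(h+|I|_\sigma)$ and $\|d\|=\op(\ve)$, it changes $\Theta$ by $\op(1)$, uniformly in $t$.
\end{proof}

\begin{lem}\label{KW}
With probability tending to one, $|v(t)|\le K\Theta(t)^2h\ve$ for all $t\in[0,\tau]$. In particular, $\|v\|_\infty=\Op(h^{1/4}n^{-1/2})=\op(n^{-1/2})$.
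\end{lem}

\begin{proof}
Fix $t$, write $\Theta=\Theta(t)$, and let $\gamma=K_0\Theta^2h\ve$ with $K_0$ large. No other constant in this proof depends on $K_0$. By Lemma \ref{theta}, $h\sup\Theta=\op(1)$. Suppose that $v(t)>2\gamma$.

Let $I$ be an interval with endpoint $t$ on which $v>\gamma$. By \eqref{KKT}, on $I$,
$$
dU\le\frac{dN_n}{Q_0+\gamma}-d\Lambda_0=\frac{dM_n-\gamma\,d\Lambda_0}{Q_0+\gamma}.
$$
The function $1/(Q_0+\gamma)$ is monotone and of order $1/(p+\gamma)$. Integration by parts and \eqref{noise} give
\begin{equation}\label{drift}
U(I)\le\frac{K\Theta h^2\ve(1+|I|/h)-c\gamma|I|}{p+\gamma}\le\ve(K_1\Theta-c|I|/h).
\end{equation}
The last step uses that $K_0$ is large, $p+\gamma\ge h^2$ and $\gamma/(p+\gamma)\ge\ve/(2h)$. By \eqref{dv} at $\tau$, and after enlarging $K_1$,
\begin{equation}\label{bdry}
v(\tau)>0\ \Rightarrow\ U(\tau)\ge-K_1\Theta\ve .
\end{equation}
We claim:
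\begin{itemize}
\item[(F)] if $U(t)\le2K_1\Theta\ve$, then $v>\gamma$ on $[t,\tau]$;
\item[(B)] if $U(t)\ge-2K_1\Theta\ve$, then $v>\gamma$ on $[0,t]$.
\end{itemize}
For (F), let $I\subset[t,\tau)$ be an interval containing $t$ on which $v>\gamma$, and put $x=|I|_\sigma/h$. By \eqref{drift}, $U(s)\le\ve\{3K_1\Theta-c|s-t|/h\}$ on $I$. So the positive part of $U$ is at most $K\Theta\ve$, and it vanishes farther than $K\Theta h$ from $t$. If $x\ge K\Theta$, then $U\le-c\ve x$ on the half of $I\cap[\sigma,\tau)$ farther from $t$. With \eqref{count}, we get $-\int_IU\,dw_n\ge h\ve(cx^2-K\Theta^2)$ in all cases. Then \eqref{dv} and \eqref{noise} give
$$
v(I)\ge h\ve\{cx^2-K\Theta^2-\Theta(1+x)\}\ge-K\Theta^2h\ve\ge-\gamma/2 .
$$
Applying this to $I=[t,s)$ and then to $I=[t,s]$ shows that $v$ cannot leave $(\gamma,\infty)$ on $[t,\tau]$.

For (B), suppose that $v>\gamma$ on $(s,t]$. By \eqref{drift}, $-U$ obeys on $[s,t)$ the bound just used for $U$. The same computation gives $v(s)\ge v(t)-\gamma/2$, and left-continuity proves (B).

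At least one of the two hypotheses holds. By \eqref{drift} and \eqref{bdry}, the conclusion of (F) implies the hypothesis of (B). By \eqref{drift} and $U(0)=0$, the conclusion of (B) implies the hypothesis of (F). So $v>\gamma$ on $[0,\tau]$, and
$$
-K_1\Theta\ve\le U(\tau)\le\ve(2K_1\Theta-c\tau/h).
$$
This is impossible when $h\Theta$ is small.

Now suppose that $v(t)<-2\gamma$. Where $v<-\gamma$ we have $0\le\hQ<Q_0-\gamma\le Q_0^2/(Q_0+\gamma)$. Hence $\gamma\le Kp$ and
$$
dU\ge(Q_0+\gamma)Q_0^{-2}\,dM_n+\gamma Q_0^{-1}\,d\Lambda_0 .
$$
The coefficient of $dM_n$ is again monotone and of order $1/(p+\gamma)$. So \eqref{drift} holds for $-U$, and the rest of the argument applies to $(-U,-v,-\xi)$.
\end{proof}

We now prove \eqref{score}. By \eqref{dU}, \eqref{E1} and Lemma \ref{KW},
\begin{equation}\label{pU}
p\|U\|_\infty\le K(\|M_n\|_\infty+\|v\|_\infty)=\op(n^{-1/2}).
\end{equation}
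Integration by parts gives $\int\phi\,dv=\op(n^{-1/2})$ uniformly over $\|\phi\|_V\le K$. Taking $\phi=U$ in \eqref{dv},
$$
\bP_n[\widehat\omega U^2]=(\bP_n-P)[m_0U]+\Op(n^{-1/2})\bP_n|U|+\op(n^{-1/2}).
$$
By \eqref{E2}, the right side is $\Op(n^{-1/2})$, and so $P[\delta_2U^2]=\op(1)$. Thus $PU^2\le KP[\delta_2U^2]+Kp=\op(1)$. A second use of \eqref{E2} now gives
\begin{equation}\label{energy}
\bP_n|U|=\op(1),\qquad\bP_n[\widehat\omega U^2]=\op(n^{-1/2}).
\end{equation}

Take $g=-u^\top g_0\one_{[\sigma,\tau]}$, which has bounded variation by \textbf{A4}, and define $\Gamma$ and $k$ as before. Treating the cases $|U|\le\Lambda_0(\sigma)/2$ and $|U|>\Lambda_0(\sigma)/2$ separately, we find $|\widehat\omega-\omega|\le K(\|d\|+\widehat\omega|U|)$. Hence \eqref{taylor} holds with
$$
|\mathrm{rem}|\le K(\|d\|^2+\|d\||U|+\widehat\omega U^2).
$$
Add $\int g\,dv=\bP_n[\hm g]-P[m_0g]=\op(n^{-1/2})$ to $u^\top S_n(\beta_n)$. By \eqref{energy} and \eqref{E2},
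$$
u^\top S_n(\beta_n)=(\bP_n-P)[\delta_0u^\top Z+m_0\Gamma]-P[kU]-d^\top P[Z(\omega\Lambda_0-m_0)\Gamma]+\op(n^{-1/2}).
$$
The first integrand is bounded and equals $u^\top\ell_0^*$ outside $\{A=0\}$, an event of vanishing probability. In the second term, $P[\omega\Gamma U]=(1-p)\bE[w\Gamma(C)U(C)]=0$ by the definition of $g_0$, and $P[u^\top Zm_0U]=\op(n^{-1/2})$ by \eqref{mean} and \eqref{pU}. In the third, $P[Z\omega\Lambda_0\Gamma]=(1-p)\cI_0u$ and $P[Zm_0\Gamma]=O(p)$. This proves \eqref{score} with $(\ell_0^*,\cI_0)$ in place of $(\ell_p^*,\cI_p)$, where $\ell_0^*$ is evaluated at the latent variables.

It remains to compare the two pairs. We have
$$
\mathcal C(u,g)=u^\top\cI_0u+\bE[w\{g(C)+u^\top g_0(C)\}^2],
$$
and $\cH$ is dense in $L_2$ of the law of $C$. Since $-u^\top g_p$ minimizes \eqref{info} over $\cH$, it follows as $p\to0$ that
$$
\cI_p\to\cI_0,\qquad p\,\mathcal R(u,-u^\top g_p)\to0,\qquad\bE[w\|g_p(C)-g_0(C)\|^2]\to0 .
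$$
Splitting according to the value of $\Delta$ gives $\bE\|\ell_p^*-\ell_0^*\|^2\to0$. This proves \eqref{score}.

This convergence in $L_2$ gives the central limit theorem for $\cI_p^{-1/2}\bG_n\ell_p^*$ when $p\to0$. When $p\ge c$, the fourth moment of $\ell_p^*$ is bounded by Lemma \ref{dir} and \eqref{layer}, and Lyapunov's theorem applies. Integrating \eqref{score} from $\beta_0$ to $\widehat\beta$ shows that the likelihood ratio statistic equals $\|\cI_p^{-1/2}\bG_n\ell_p^*\|^2+\op(1)$. Both limits hold along every sequence $p_n$, hence uniformly in $p$. \qed

\subsection{Proof of Theorem \ref{th3}}

\subsubsection{Uniqueness for the limiting system}

Let $(L,Y)$ and $(L',Y')$ solve \eqref{sys} for the same $(W,\Pi)$. The second derivative of $Y-Y'$ is the measure $dL'-dL$. On the open set $\{Y>Y'\}$ we have $dL=(Y'/Y)\,dL'\le dL'$, so $Y-Y'$ is convex on each component of this set. Hence $(Y-Y')^+$ is convex on $\bR$. It is at most $Y$, so it tends to infinity in neither direction, and it must be constant. The same holds for $(Y'-Y)^+$. Thus $Y-Y'$ is constant and $L=L'$. Existence is proved in section \ref{sec:crit}.

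\subsubsection{Local tightness}

By Theorem \ref{th2} we may take $\beta_n=\widehat\beta$. In part 1, $h=p^{1/2}$ and $\ve/h\to0$. In part 2 we take $h=\ve=n^{-1/3}$, which changes $h$ and $\ve$ by bounded factors. In the coordinate $x=(t-t_0)/h$, define the functions and measures
$$
U_n=\frac U\ve,\quad V_n=\frac v{h\ve},\quad\bar\Lambda_n=\frac{\hL-\Lambda_0(t_0)}h,\quad\bar\xi_n=\frac\xi{h\ve},\quad\bar w_n=\frac{w_n}h,\quad\bar M_n=\frac{M_n}{h^2\ve},
$$
and $\Pi_n=nN_n$. Equations \eqref{dv} and \eqref{dU} become
\begin{equation}\label{local}
dV_n=d\bar\xi_n-U_n\,d\bar w_n,\qquad h^{-2}Q_0\,dU_n=d\bar M_n-V_n\,d\bar\Lambda_n .
\end{equation}
All convergence statements below refer to compact sets of $x$, and measures are identified with their primitives vanishing at $0$.

The central limit theorem for classes changing with $n$ (van der Vaart, 1998, Theorem 19.28) gives $\bar\xi_n\leadsto a^{1/2}W$. Here the exact lifetimes and the shift $d$ contribute $\op(1)$. In part 1, $nh^3\to\infty$, and the same theorem gives $\bar M_n\leadsto(b\lambda)^{1/2}W'$ for a Brownian motion $W'$. In part 2, $\Pi_n$ converges to a Poisson process with intensity $\rho b\lambda$. These limits hold jointly and are independent of $W$. Indeed, the summands are carried by disjoint events of vanishing probability, with $A=0$ and $A\ne0$, so the joint characteristic functions factorize in the limit.

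By Lemmas \ref{theta} and \ref{KW}, $V_n=\Op(1)$ uniformly on compact sets, and
\begin{equation}\label{tight}
\lim_{K\to\infty}\ \sup_{x\in\bR}\ \limsup_n\bP(|V_n(x)|>K)=0 .
\end{equation}
The increments of $U_n$ on a compact set are bounded below by $-\Op(1)$. In part 2, this holds because $\hL$ is nondecreasing. In part 1, $\hQ/Q_0\to1$, so $d\bar\Lambda_n\to\lambda\,dx$ by \eqref{KKT}. Since $h^{-2}Q_0$ is monotone and tends to $b$, the bound then follows from the second equation in \eqref{local}.

By the first equation, $\int_IU_n\,d\bar w_n=\Op(1)$ for each unit interval $I$, and $\bar w_n(I)\ge c$ by \eqref{count}. So $\inf_IU_n\le\Op(1)$ and $\sup_IU_n\ge-\Op(1)$. Using one such interval on each side of a compact set, we conclude that $U_n=\Op(1)$ uniformly on that set.

It follows that $\widehat\omega-\omega=\op(1)$ uniformly there, and $d\bar w_n\to a\,dx$. By \eqref{local}, $V_n$ is asymptotically tight for the uniform norm, with continuous limits. In part 1 the same holds for $U_n$. In part 2, the monotone functions $\bar\Lambda_n=U_n+\lambda x+o(1)$ are tight in $L_1$ by Helly's theorem. We can therefore pass to the limit in \eqref{local} along subsequences, using almost surely convergent versions. Denote a limit of $(U_n,V_n)$ by $(U_\infty,V_\infty)$. In both parts,
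\begin{equation}\label{limV}
dV_\infty=a^{1/2}dW-aU_\infty\,dx,
\end{equation}
and the family $\{V_\infty(x):x\in\bR\}$ is tight by \eqref{tight}.

\subsubsection{The Gaussian regime}

In part 1 we also have $b\,dU_\infty=(b\lambda)^{1/2}dW'-\lambda V_\infty\,dx$. The processes $O_\pm=(ab)^{1/2}U_\infty\pm\lambda^{1/2}V_\infty$ then satisfy
$$
dO_\pm=\mp\kappa\,O_\pm\,dx+(a\lambda)^{1/2}\,d(W'\pm W).
$$
So $O_\pm$ is the stationary solution of its equation plus $c_\pm e^{\mp\kappa x}$, with random $c_\pm$. Tightness of $V_\infty(x)$ as $x\to\mp\infty$ forces $c_\pm=0$. The two stationary solutions are independent, since $W'+W$ and $W'-W$ are. Each has covariance $(a\lambda/\kappa)e^{-\kappa|x-x'|}$. Hence $U_\infty=(O_++O_-)/\{2(ab)^{1/2}\}$ has the stated law, whatever the subsequence.

For the lower bound, keep the other parameters fixed and consider
$$
\Lambda_0+s\ve\phi_n,\qquad\phi_n(t)=\{\exp(-\kappa|t-t_0|/h)-h\}^+ .
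$$
For fixed $s$ and large $n$ this is a cumulative hazard, because $\ve/h\to0$. The likelihood ratio of one observation is $1+s\ve B(0,\phi_n)+\mathrm{rem}$. It tends to one uniformly, and $nP[\mathrm{rem}^2]=O(\ve^2)$. By \eqref{info},
$$
n\ve^2PB(0,\phi_n)^2\to\int(b\kappa^2/\lambda+a)e^{-2\kappa|x|}\,dx=2a/\kappa .
$$
The submodel is thus locally asymptotically normal with information $2a/\kappa$. Since $\phi_n(t_0)\to1$, the H\'ajek--Le Cam theorem (van der Vaart \& Wellner, 1996, Theorem 3.11.5) gives the bound.

\subsubsection{The critical regime}\label{sec:crit}

In part 2, $h^{-2}\hQ=V_n+h^{-2}Q_0$ converges uniformly to the continuous function $\bar Y=V_\infty+\rho b\ge0$. The measures $d\bar\Lambda_n$ converge vaguely to $d\bar\Lambda$, where $\bar\Lambda(x)=U_\infty(x)+\lambda x$. By \eqref{KKT}, $h^{-2}\hQ\,d\bar\Lambda_n=d\Pi_n$. So $\bar Y\,d\bar\Lambda$ is the limiting Poisson measure. Tightness of the variables $\bar Y(x)$ and Fatou's lemma give $\liminf_{x\to\pm\infty}\bar Y(x)<\infty$ a.s. With $s=(a\lambda^2)^{-1/3}$, equation \eqref{limV} shows that
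$$
L(x)=\frac{\bar\Lambda(sx)}{\lambda s},\qquad Y(x)=\frac{\bar Y(sx)}{a\lambda s^2}
$$
solve \eqref{sys} with $\mu=\rho b\lambda s=\rho b(\lambda/a)^{1/3}$.

Every $\mu\ge0$ arises in this way, which proves existence. By uniqueness, $L$ is a.s.\ a function of $(W,\Pi)$, so its law does not depend on the subsequence. Uniqueness also shows that $L(x)-x$ is stationary, because $(L(x_0+\cdot)-x_0,Y(x_0+\cdot))$ solves \eqref{sys} for the shifted noise. The probability of a jump at $x$ is thus the same for all $x$, and it is zero by Fubini's theorem. Convergence of monotone functions in $L_1$ implies convergence at continuity points of the limit. Hence $\bar\Lambda_n(0)\leadsto(\lambda/a)^{1/3}L_\mu(0)$. \qed

\begin{thebibliography}{99}\small
\bibitem{BPPP} Bordes, L., Pardo, M.C., Paroissin, C. \& Patilea, V. (2020). Modified Cox regression with current status data. arXiv:2002.10412.
\bibitem{GMW} Groeneboom, P., Maathuis, M.H. \& Wellner, J.A. (2008). Current status data with competing risks: limiting distribution of the MLE. \emph{Ann. Statist.} 36, 1064--1089.
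\bibitem{GW} Groeneboom, P. \& Wellner, J.A. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.
\bibitem{H} Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.
\bibitem{KiW} Kiefer, J. \& Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. \emph{Z. Wahrsch. Verw. Gebiete} 34, 73--85.
\bibitem{K} Kim, J.S. (2003). Maximum likelihood estimation for the proportional hazards model with partly interval-censored data. \emph{J. R. Stat. Soc. B} 65, 489--502.
\bibitem{KKJ} Kim, Y., Kim, B. \& Jang, W. (2010). Asymptotic properties of the maximum likelihood estimator for the proportional hazards model with doubly censored data. \emph{J. Multivariate Anal.} 101, 1339--1351.
\bibitem{LL} Li, X. \& Li, S. (2025). Efficient inference for time-to-event outcomes by integrating right-censored and current status data. arXiv:2508.10357.
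\bibitem{M} Marshall, A.W. (1970). Discussion of Barlow and van Zwet's paper. In \emph{Nonparametric Techniques in Statistical Inference}. Cambridge University Press.
\bibitem{MV} Murphy, S.A. \& van der Vaart, A.W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95, 449--465.
\bibitem{MP} Musta, E. \& Patilea, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.
\bibitem{PR} Patilea, V. \& Rolin, J.-M. (2006). Product-limit estimators of the survival function for two modified forms of current-status data. \emph{Bernoulli} 12, 801--819.
\bibitem{Pr} Pratt, J.W. (1981). Concavity of the log likelihood. \emph{J. Amer. Statist. Assoc.} 76, 103--106.
\bibitem{TBK} Tang, R., Banerjee, M. \& Kosorok, M.R. (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. \emph{Ann. Statist.} 40, 45--72.
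\bibitem{V} van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{VW} van der Vaart, A.W. \& Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\end{document}
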